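# Worst-Case Tightness of Upper Bounds for Network Revenue Management with Product-Specific No-Shows

Claude

*Autonomous unpublished manuscript*

**Abstract**

An airline that overbooks needs upper bounds on the optimal expected profit to judge its policies. Kunnumkal, Talluri and Topaloglu showed that a deterministic and a randomized linear program give bounds that become tight when the demand and capacity of a fixed instance grow together. We study their model, in which arrivals and show-ups are independent and no fare exceeds the penalty times the show-up probability, without any scaling. Let $c$ be the smallest capacity, $L$ the largest number of legs in a product, and $\rho$ the largest ratio of penalty times show-up probability to fare. We show that both linear programs have relative gap at most $(\sqrt{2\ln(L\rho)}+1/2)/\sqrt c$, and that for $\rho\ge2$ their worst-case gaps have order $\min\{1,\sqrt{\ln(L\rho)/c}\}$. Thus, neither is tight uniformly in the penalties. Our main result is that the integer version of the randomized program is. If the show-up probabilities are bounded below by a positive constant, its relative gap is $O(\sqrt{L\ln^5c/c})$, regardless of the network size, arrival probabilities, fares and penalties. We also show that the factor $\sqrt{L/c}$ is necessary, and that no bound computable in polynomial time is uniformly tight in this sense unless P = NP.

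**Keywords:** Network revenue management, overbooking, no-shows, prophet inequalities, effective bandwidth.

## Introduction

Airlines sell more reservations than they have seats because some customers never come. When the chance of coming depends on the product, the optimal booking policy is out of computational reach, and one evaluates a policy by comparing it with an upper bound. The comparison is informative only if the bound is close to the optimal profit.

Kunnumkal, Talluri and Topaloglu (2012) give the basic result of this kind for networks. They fix an instance, multiply its demand and capacities by $\kappa$, and prove that the deterministic and randomized linear programs become tight as $\kappa\to\infty$ (Proposition 5 and Corollary 6 in their May 2011 manuscript). Their estimate of the gap is proportional to the largest penalty, the number of legs and the square root of the number of periods. It says little when demand is far above capacity, or when the penalties are set high to make denied boardings rare.

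In this paper, we ask when large capacities alone make a bound tight. For the linear programs, the answer depends on the penalties. The randomized program can accept small fractions of many requests, which averages away the show-up risk that a real policy must bear. If we require whole acceptances, then the only advantage left to the bound is its knowledge of the demand. We show that this advantage is small for all penalties.

Our contributions are as follows, with $c$, $L$ and $\rho$ as in the abstract. 1) We give an explicit guarantee for both linear programs on every instance of the model. It implies the tightness results of Kunnumkal et al. (2012). 2) For $\rho\ge2$, we show that this guarantee is exactly the worst case when $L=1$ and has the right order for every $L$. Its leading constant is also right when $\rho\to\infty$ and $\ln(L\rho)=o(c)$. 3) For $c\ge2$, we show that the randomized integer program has relative gap $O(\sqrt{LQ\ln^5c/c})$, where $Q=2+\ln(1/q_{\min})$ and $q_{\min}$ is the smallest show-up probability. The penalties do not appear in this bound. 4) With show-up probabilities of at least $1/216$, we construct instances with gap $\Omega(\sqrt{L/c})$ for large $L\le c$, and we show that computing any uniformly tight bound is NP-hard.

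## 1 Related work

The deterministic linear program with no-shows is due to Bertsimas and Popescu (2003), and Erdelyi and Topaloglu (2009) prove that it is an upper bound. The randomized program of Kunnumkal et al. (2012) extends that of Talluri and van Ryzin (1999). Dai, Kleywegt and Xiao (2019) obtain a square-root loss under scaling when cancellations are also present.

The closest later work is Freund and Zhao (2023). They compare a policy with the same integer bound that we use, and prove a bounded additive loss for one leg, stationary arrivals and a common penalty. Their constant depends on the fixed customer types. For such an instance under scaling, their estimate is stronger than ours. Ours covers networks, time-varying arrivals and product-specific penalties, and is uniform over instances.

Guarantees in terms of $c$ and $L$ are well developed without no-shows; see Li, Rusmevichientong and Topaloglu (2024) and the references there. Agrawal, Wang and Ye (2014) show that a logarithmic dependence on the number of resources is necessary in online packing. Wang, Truong and Bank (2018) allow overbooking with no-show rates that depend on the resource. Ekbatani, Niazadeh, Nuti and Vondrák (2024) study prophet inequalities in which the seller pays to cancel a sale. We know of no earlier guarantee for product-specific no-shows that tends to one uniformly in the penalties.

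Several of our tools are borrowed. Section 3 combines the Poisson comparison behind the correlation gap of Yan (2011) with rounding and alteration, as in Bansal, Korula, Nagarajan and Srinivasan (2012). Section 5 uses effective bandwidths; see Kelly (1991) and Kleinberg, Rabani and Tardos (2000). Appendix C bounds selection bias by entropy, following Russo and Zou (2016), and sums over scales, as in Asadi, Abbe and Verdú (2018). Its questioning procedure is in the spirit of the container method of Kleitman and Winston (1982).

Section 2 states the model, and Section 3 analyzes the linear programs. Section 4 introduces the integer bound, and Section 5 proves the main result. Section 6 shows its limits.

## 2 Problem Formulation

Leg $i$ has a positive integer capacity $c_i$. A request $r=(j,t)$ consists of a product $j$ and a period $t$. It has fare $f_r>0$, denied boarding penalty $\theta_r$ and show-up probability $q_r$. We write $i\in r$ if it uses leg $i$. The indicator $D_r$ of its arrival has mean $p_r$. At most one request arrives in each period, and periods are independent. The show-up indicators $S_r$ are independent of each other and of $D$. As in Kunnumkal et al. (2012), we assume throughout that $f_r\le\theta_rq_r$. We let

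$$\rho_r=\frac{\theta_rq_r}{f_r}\ge1,\qquad \rho=\max_r\rho_r,\qquad c=\min_ic_i,\qquad Q=2+\max_r\ln\frac1{q_r},$$

and we let $L$ be the largest number of legs used by a request.

Requests are accepted or rejected on arrival. At departure, the airline sees the show-ups and chooses whom to deny. For a vector $y$ of acceptances, define

$$\tilde C(y)=\mathbb E\min\Big\{\sum_r\theta_rw_r:\ \sum_{r\ni i}(S_ry_r-w_r)\le c_i\ \ \forall i,\quad 0\le w_r\le S_ry_r\ \ \forall r\Big\}.$$

The true expected penalty $C(A)$ of an accepted set $A$ is given by the same expression, with $y$ the indicator of $A$ and $w$ integer. Let $f(A)=\sum_{r\in A}f_r$, and let $N(A)=\sum_{r\in A}S_r$ count the show-ups in $A$. The optimal expected profit $V$ is the maximum of $\mathbb E\{f(A)-C(A)\}$ over online policies, which may be randomized. The *relative gap* of an upper bound $z>0$ is $1-V/z$.

We write $Z_\lambda$ for a Poisson variable with mean $\lambda$. We use the Chernoff bound in the following form. If $X$ is a sum of independent $[0,1]$ variables and $\mathbb EX\le\mu\le u$, then

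$$\Pr\{X\ge u\}\le\exp\{-(u-\mu)^2/(2u)\}.\tag{1}$$

## 3 Deterministic and Randomized Linear Programs

The two linear programming bounds are

$$z_{DLP}=\max\Big\{\sum_r(f_ry_r-\theta_rw_r):\ \sum_{r\ni i}(q_ry_r-w_r)\le c_i\ \ \forall i,\quad 0\le y_r\le p_r,\ \ 0\le w_r\le q_ry_r\ \ \forall r\Big\},$$

$$z_{RLP}=\mathbb E\max_{0\le y\le D}\Big\{\sum_rf_ry_r-\tilde C(y)\Big\}.$$

Kunnumkal et al. (2012) prove that $V\le z_{RLP}\le z_{DLP}$. To state our first result, let

$$\psi_k(\lambda)=\mathbb E[Z_\lambda-k]^+,\qquad \Psi(c,u)=\max_{0\le\alpha\le1}\Big\{\alpha-\frac uc\,\psi_c(\alpha c)\Big\}.$$

**Proposition 1** *Every instance satisfies*

$$V\ \ge\ \Psi(c,L\rho)\,z_{DLP}\ \ge\ \Big(1-\frac{\sqrt{2\ln(L\rho)}+1/2}{\sqrt c}\Big)z_{DLP}.$$

**Proof** Replacing $(y_r,w_r)$ by $(y_r-w_r/q_r,0)$ preserves feasibility and does not lower the objective. Hence there is an optimal solution $y$ with $w=0$. Fix $\alpha\in(0,1]$ and accept an arriving request $r$ with probability $\alpha y_r/p_r$. The expected revenue is $\alpha z_{DLP}$.

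At departure, each leg $i$ marks all of its show-ups except the $c_i$ with the largest penalties. We deny every marked reservation. Let $N_i(v)$ count the show-ups on leg $i$ with penalty above $v$. The penalties marked by leg $i$ sum to $\int_0^\infty[N_i(v)-c_i]^+dv$. Moreover, $N_i(v)$ is a sum over periods of independent Bernoulli variables, with mean

$$\lambda_i(v)=\alpha\sum_{r\ni i:\ \theta_r>v}q_ry_r\le\alpha c_i.$$

We have

$$\mathbb E[N_i(v)-c_i]^+\le\psi_{c_i}(\lambda_i(v))\le\lambda_i(v)\frac{\psi_{c_i}(\alpha c_i)}{\alpha c_i}\le\lambda_i(v)\frac{\psi_c(\alpha c)}{\alpha c}.$$

The first inequality holds because a Bernoulli variable is below the Poisson variable of the same mean in convex order. The second holds because $\psi_k$ is convex and $\psi_k(0)=0$. For the third, $\psi_k(\alpha k)/k=\mathbb E[\bar Z_k-1]^+$, where $\bar Z_k$ averages $k$ independent copies of $Z_\alpha$. This is nonincreasing in $k$ by Jensen's inequality.

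Since $\sum_i\int_0^\infty\lambda_i(v)\,dv\le\alpha L\rho\,z_{DLP}$, the expected penalty is at most $L\rho\,\psi_c(\alpha c)z_{DLP}/c$. This proves the first claim. Comparing Poisson mass functions gives

$$\psi_c(\alpha c)\le(\alpha e^{1-\alpha})^c\psi_c(c)\le e^{-c(1-\alpha)^2/2}\sqrt c/2.$$

The second claim follows by taking $\alpha=1-\sqrt{2\ln(L\rho)/c}$. If this number is negative, it follows from $\Psi\ge0$. □

Scaling an instance by $\kappa$ multiplies $c$ by $\kappa$ and leaves $L$ and $\rho$ unchanged. Thus, Proposition 1 implies the asymptotic tightness of both linear programs.

The next result shows that the guarantee is sharp even for the smaller of the two bounds. Let $\mathsf G(c,L,\rho)$ be the supremum of $1-V/z_{RLP}$ over instances with capacities at least $c$, at most $L$ legs per request and all $\rho_r\le\rho$.

**Proposition 2** *Let $\rho\ge2$.*

*1) We have $\mathsf G(c,1,\rho)=1-\Psi(c,\rho)$.*

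*2) There is an absolute constant $\gamma_1>0$ such that $\mathsf G(c,L,\rho)\ge\gamma_1\min\{1,\sqrt{\ln(L\rho)/c}\}$.*

*3) If $\rho\to\infty$ and $\ln(L\rho)/c\to0$, then $\mathsf G(c,L,\rho)=(1+o(1))\sqrt{2\ln(L\rho)/c}$.*

*The same statements hold with $z_{DLP}$ in place of $z_{RLP}$.*

The proof is in Appendix A. For $\rho\ge2$, the worst-case gap of either linear program therefore vanishes if and only if $c/\ln(L\rho)\to\infty$.

## 4 A Randomized Integer Program

A small example shows what goes wrong with large penalties. Take one leg and $\tau$ requests that arrive for certain, each with fare $1$, show-up probability $1/2$ and penalty $2^{c+1}$. Every reservation after the first $c$ adds at least $1$ to the expected penalty, so $V=c$ for $\tau\ge c$. The randomized linear program can set every $y_r=2c/\tau$. Its load then converges to $c$ in mean as $\tau\to\infty$, so $z_{RLP}\to2c$. The bound is off by a factor of two for every $c$.

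We therefore consider the bound

$$z_{RIP}=\mathbb E\max_{A\subseteq\{r:D_r=1\}}\{f(A)-C(A)\},\tag{2}$$

which is the network version of the clairvoyant benchmark of Freund and Zhao (2023). The set accepted by any policy is feasible in (2), and $\tilde C$ relaxes $C$. Hence

$$V\le z_{RIP}\le z_{RLP}\le z_{DLP}.$$

Fix a demand realization, a maximizer $A$ in (2), and an optimal denial decision for every show-up outcome. For $r\in A$, let $\delta_r$ be the probability that $r$ is denied given that it shows up. Set $y_r=1-\delta_r$ for $r\in A$, and $y_r=0$ otherwise.

**Lemma 3** *1) We have $\delta_r\le1/\rho_r$ for all $r\in A$. 2) We have $\sum_{r\ni i}q_ry_r\le c_i$ for all $i$. 3) We have $f(A)-C(A)\le\sum_rf_ry_r$.*

**Proof** Note that $C(A)=\sum_{r\in A}\theta_rq_r\delta_r$. Removing $r$ and keeping all other denial decisions is feasible, so $C(A\setminus\{r\})\le C(A)-\theta_rq_r\delta_r$. Optimality of $A$ gives $\theta_rq_r\delta_r\le f_r$, which is the first part. The sum in the second part is the expected number of passengers who board leg $i$. The third part follows from $\theta_rq_r\ge f_r$. □

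## 5 Asymptotic Optimality under Arbitrary Penalties

The following proposition is our main result.

**Proposition 4** *There is an absolute constant $K$ such that every instance with $c\ge2$ satisfies*

$$V\ \ge\ \Big(1-K\sqrt{\frac{LQ\ln^5c}{c}}\Big)z_{RIP}.$$

The proof has three steps. We extract linear constraints from the solution of (2). We show that an online policy can follow any such constraints with almost no denied boardings. Finally, we show that little is gained by choosing the constraints after seeing the demand.

Let $\varepsilon=\sqrt{LQ\ln^5c/c}$ and $g_i=\varepsilon^2c_i/100$. Since $V\ge0$, we may assume that $\varepsilon$ is below a sufficiently small absolute constant. This forces $c$ to be large. Using $\varepsilon^2c=LQ\ln^5c$ and $c_i/\ln c_i\ge c/\ln c$, we obtain

$$LQ\le c,\qquad \varepsilon c\ge2Q,\qquad g_i\ge10\ln c_i,\qquad cg_i\ge2Qc_i.\tag{3}$$

The *level* of request $r$ on leg $i\in r$ is $\ell_i(r)=\min\{c,\lfloor(\ln\rho_r)/g_i\rfloor\}$. For $\ell=0,\dots,c$, let $R_{i\ell}=\{r\ni i:\ell_i(r)\ge\ell\}$. A *weight function* is a nondecreasing function $\phi:(0,1]\to[0,1]$ for which $\phi(q)/q$ is nonincreasing.

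**Lemma 5** *Fix a demand realization and let $y$ be as in Lemma 3. For every leg $i$ and level $\ell$, there are a weight function $\phi_{i\ell}$ and a number $b_{i\ell}\ge c/Q$ with the following properties.*

*1) We have $\sum_{r\in R_{i\ell}}\phi_{i\ell}(q_r)y_r\le b_{i\ell}$.*

*2) If $B\subseteq R_{i\ell}$ and $\sum_{r\in B}\phi_{i\ell}(q_r)\le(1-\varepsilon)b_{i\ell}$, then $\Pr\{N(B)\ge c_i\}\le e^{-(\ell+2)g_i}$. If $\ell=c$, this probability is zero.*

The proof is in Appendix B. Let $\hat q_r$ be $q_r$ rounded down to an integer power of $e^{-1/c}$. These rounded probabilities take at most $cQ\le c^2$ values. Consider the linear program

$$\Phi=\max\Big\{\sum_rf_rx_r:\ \sum_{r\in R_{i\ell}}\phi_{i\ell}(\hat q_r)x_r\le b_{i\ell}\ \ \forall i,\ell,\quad 0\le x_r\le p_r\ \ \forall r\Big\}.\tag{4}$$

Its capacity constraints depend on a demand realization, while its demand constraints use the means.

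**Lemma 6** *For every demand realization used to construct (4), we have $V\ge(1-6\varepsilon)\Phi$.*

**Proof** Fix the program and an optimal solution $x$, and run the following policy on fresh demand. An arriving request $r$ becomes a candidate with probability $(1-4\varepsilon)x_r/p_r$. We accept a candidate if the resulting accepted set $B$ satisfies

$$\sum_{r\in B\cap R_{i\ell}}\phi_{i\ell}(q_r)\le(1-\varepsilon)b_{i\ell}\qquad\forall i,\ell.\tag{5}$$

Fix a candidate and a constraint in which it appears. The weight of the earlier candidates in that constraint is a sum of independent $[0,1]$ variables, and is independent of the current period. Since $\phi_{i\ell}(q_r)\le e^{1/c}\phi_{i\ell}(\hat q_r)$, its mean is at most $e^{1/c}(1-4\varepsilon)b_{i\ell}\le(1-3\varepsilon)b_{i\ell}$. The constraint blocks the candidate only if this weight exceeds $(1-\varepsilon)b_{i\ell}-1\ge(1-2\varepsilon)b_{i\ell}$. By (1) and a union bound, a candidate is blocked with probability at most

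$$L(c+1)e^{-\varepsilon^2c/(2Q)}\le c(c+1)e^{-(\ln^5c)/2}\le\varepsilon.$$

The expected revenue is therefore at least $(1-\varepsilon)(1-4\varepsilon)\Phi$.

At departure, deny a show-up $r$ if, for some $i\in r$, at least $c_i$ other members of $B\cap R_{i,\ell_i(r)}$ show up. This rule is feasible: if more than $c_i$ passengers boarded leg $i$, one of lowest level among them would have been denied.

Condition on $B$. If $\ell_i(r)<c$, then $\rho_r\le e^{(\ell_i(r)+1)g_i}$. By (5), the second part of Lemma 5 and (3), the expected penalty paid for $r$ is at most

$$f_r\rho_r\sum_{i\in r}\Pr\{N(B\cap R_{i,\ell_i(r)})\ge c_i\}\le f_r\sum_{i\in r}e^{-g_i}\le\varepsilon f_r.$$

The expected profit is at least $(1-\varepsilon)^2(1-4\varepsilon)\Phi\ge(1-6\varepsilon)\Phi$. □

The next lemma compares the realized and expected surplus of the requests when prices are chosen with knowledge of the demand. Its error term does not depend on the number of priced resources. The proof is in Appendix C.

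**Lemma 7** *Let $0<\varepsilon\le1/3$. Assign to each request a fixed subset $\Gamma_r$ of a finite set $\mathcal V$, with $|\Gamma_r|\le M$ and $M\ge1$. Let $\{\sigma_v:v\in\mathcal V\}$ be any nonnegative functions of $D$, and let $G_r=[f_r-\sum_{v\in\Gamma_r}\sigma_v]^+$. Then*

$$\mathbb E\sum_rD_rG_r\le(1+3\varepsilon)\,\mathbb E\sum_rp_rG_r+\frac{2M}{\varepsilon}\ln\Big(\frac{4eM}{\varepsilon}\Big)\,\mathbb E\sum_v\sigma_v.$$

**Proof of Proposition 4** Construct (4) from $D$. Let $\mu_{i\ell}\ge0$ be optimal dual variables for its capacity constraints, and define

$$\pi_r=\sum_{i\in r}\sum_{\ell\le\ell_i(r)}\mu_{i\ell}\,\phi_{i\ell}(\hat q_r),\qquad G_r=[f_r-\pi_r]^+.$$

Strong duality gives

$$\Phi=\sum_{i,\ell}\mu_{i\ell}b_{i\ell}+\sum_rp_rG_r,\qquad\text{and hence}\qquad\sum_{i,\ell}\mu_{i\ell}\le\frac{Q\Phi}{c}.\tag{6}$$

By Lemma 3, the first part of Lemma 5, and the inequalities $y_r\le D_r$ and $\hat q_r\le q_r$,

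$$f(A)-C(A)\le\sum_r\pi_ry_r+\sum_rD_rG_r\le\sum_{i,\ell}\mu_{i\ell}b_{i\ell}+\sum_rD_rG_r.\tag{7}$$

We now write $\pi_r$ in the form required by Lemma 7. Let $u_1<u_2<\cdots$ be the values of the rounded probabilities, with the convention $\phi_{i\ell}(u_0)=0$. For each leg $i$, place the nonnegative mass $\mu_{i\ell}[\phi_{i\ell}(u_a)-\phi_{i\ell}(u_{a-1})]$ at the grid point $(a,\ell+1)$. The total mass for leg $i$ is at most $\sum_\ell\mu_{i\ell}$. If $\hat q_r=u_a$, then the contribution of leg $i$ to $\pi_r$ is the mass of the rectangle $\{1,\dots,a\}\times\{1,\dots,\ell_i(r)+1\}$.

Let $J$ be the smallest integer with $2^J>c^2$. Call a subset of $\{1,\dots,2^J\}$ dyadic if it has the form $\{k2^d+1,\dots,(k+1)2^d\}$ with $0\le d<J$. Each point lies in $J$ dyadic sets. Each set $\{1,\dots,a\}$ with $a<2^J$ is a disjoint union of at most $J$ of them.

Let $\mathcal V$ consist of the triples $v=(i,I,I')$ with $I$ and $I'$ dyadic, and let $\sigma_v$ be the mass of $I\times I'$ for leg $i$. Then $\pi_r=\sum_{v\in\Gamma_r}\sigma_v$ for a set $\Gamma_r$ that does not depend on $D$ and has at most $M=LJ^2$ elements. Also, $\sum_v\sigma_v\le J^2Q\Phi/c$ by (6). Taking expectations in (7), and applying Lemma 7 and (6), gives

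$$z_{RIP}\le\Big[1+3\varepsilon+\frac{2LQJ^4}{\varepsilon c}\ln\frac{4eLJ^2}{\varepsilon}\Big]\mathbb E\Phi.$$

Both $J$ and the logarithm are $O(\ln c)$ by (3), so the bracket is $1+O(\varepsilon)$. Lemma 6 gives $V\ge(1-6\varepsilon)\mathbb E\Phi$, which completes the proof. □

The proof identifies a policy that attains the guarantee. It simulates one demand sample, solves the problem in (2) for that sample, constructs (4), and follows the rule in Lemma 6. We do not claim that this policy runs in polynomial time.

**Corollary 8** *Along any sequence of instances with $c\ge2$, $z_{RIP}>0$ and $LQ\ln^5c/c\to0$, we have $V/z_{RIP}\to1$. The networks, horizons, arrival probabilities, fares and penalties may change along the sequence, subject to $f_r\le\theta_rq_r$.*

## 6 Worst-Case Instances

In this section, we examine the dependence of Proposition 4 on $L$ and $Q$, and ask whether a tractable bound could replace $z_{RIP}$. We call a product *sure* if its show-up probability is one.

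### 6.1 A Leg with a Risky Product

A *test leg* has capacity $c\ge11$ and its own single-leg *risky* product. This product receives exactly $2c$ requests and has fare $1$ and show-up probability $q=6^{-3}$. Writing $T(b,k)=\binom bkq^k(1-q)^{b-k}$, we set its penalty to $\theta=1/T(2c,c+1)\ge216\cdot54^c$. With $a$ sure and $b$ risky reservations on the leg, define

$$U(a,b)=b-\theta\,\mathbb E[\mathrm{Bin}(b,q)+a-c]^+.$$

The next lemma shows that mixing the two kinds of reservations is costly.

**Lemma 9** *We have $U(0,2c)\ge2c-2$. For integers $0\le a\le c$ and $0\le b\le2c$,*

$$U(a,b)\le\max\{c-a,\,2c-3a\}=2c-2a-\min\{a,c-a\}.$$

**Proof** The first claim follows from $T(2c,k+1)\le T(2c,k)/215$ for $k>c$.

For the second, suppose that $x=b-\max\{c-a,2c-3a\}\ge1$, since otherwise there is nothing to prove. It suffices to show that $\theta\Pr\{\mathrm{Bin}(b,q)\ge c+1-a\}\ge x$. Falling factorials satisfy $(n)_k\ge(n/e)^k$ for $0\le k\le n$. Thus, for $a\le d\le a+c-1$,

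$$\binom{2c}{c+1}\Big/\binom{2c-d}{c+1-a}=\frac{(2c)_d}{(c+1)_a(c-1)_{d-a}}\le\Big(\frac{2ec}{c-1}\Big)^d\le6^d,$$

which gives $\theta\,T(2c-d,c+1-a)\ge6^{3a-d}$. If $b\le2c-a$, take $d=2c-b$ and note that $x\le3a-d$. If $b>2c-a$, take $d=a$, use monotonicity of the binomial tail in $b$, and note that $x\le3a\le6^{2a}$. □

### 6.2 Dependence on the Itinerary Length and Show-Up Probabilities

**Proposition 10** *1) There are absolute constants $L_0$ and $\gamma_2>0$ such that, whenever $L_0\le L\le c$, some instance with these parameters and $Q<8$ satisfies $V/z_{RIP}\le1-\gamma_2\sqrt{L/c}$.*

*2) For every $c$, some single-leg instance with $Q=2+c\ln16$ satisfies $V/z_{RIP}\le4c/(5c-2)$.*

**Proof** For the first part, let $h=L-1$. By Hoeffding's inequality, a Hamming ball of radius $h/4$ contains at most a fraction $e^{-h/8}$ of $\{0,1\}^h$. Greedy selection therefore gives at least $e^{h/8}$ words with pairwise distances at least $h/4$.

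Take $2h$ test legs, indexed by $\{1,\dots,h\}\times\{0,1\}$, and one common leg of capacity $c$. Each selected word $\omega$ defines a sure product with fare $4h$ and penalty $L\theta$. It uses the common leg and the test legs $(1,\omega_1),\dots,(h,\omega_h)$.

Let $k=\lfloor c/8\rfloor$ and $\Delta=\lfloor\sqrt{hk}/16\rfloor$. For large $L_0$, we have $\max\{64,\sqrt k\}\le\Delta\le k/4$. In a first phase, all risky requests arrive, together with $c-k-\Delta$ requests for each word. In a second phase, each word has $2k$ periods of its own, each with arrival probability $1/2$. Let $X_\omega$ be its second-phase demand.

*Upper bound on $V$.* Suppose that a policy accepts $s_\omega$ requests for word $\omega$. Let $s=\sum_\omega s_\omega$ and $s^*=\max_\omega s_\omega$, and let $a_i$ be the sure load on test leg $i$.

Assume first that $s\le c$. A denial costs at least $\theta$ for each test leg that it relieves. By Lemma 9 and $\sum_ia_i=hs$, the profit, averaged over show-ups, is at most $4hc+2hs-\sum_i\min\{a_i,c-a_i\}$. The distance between the words gives

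$$\sum_i\min\{a_i,c-a_i\}\ge\frac1c\sum_ia_i(s-a_i)\ge\frac h{4c}\sum_{\omega\ne\omega'}s_\omega s_{\omega'}\ge\frac h{4c}\,s(s-s^*),$$

where the sum is over ordered pairs. Since $2h(c-s)\ge h(c^2-s^2)/(4c)$, the profit is at most $6hc-h(c-s^*)/4$.

Let $\bar\omega$ be a word with the most first-phase acceptances. Every other word has $s_\omega\le c/2+2k\le c-\Delta$. Hence the profit is at most

$$6hc-\frac h4\big(\Delta-[X_{\bar\omega}-k]^+\big).$$

This also holds when $s>c$, because the profit is then at most $4hc+4hs-L\theta(s-c)\le0$. The word $\bar\omega$ is determined before the second phase, so $\mathbb E[X_{\bar\omega}-k]^+\le\sqrt k/2$. We conclude that $V\le6hc-h\Delta/8$.

*Lower bound on $z_{RIP}$.* For integers $0\le x\le k/2$,

$$\Pr\{X_\omega=k+x\}\ge\frac{(1-x/k)^x}{2\sqrt k}\ge\frac{e^{-2x^2/k}}{2\sqrt k}.$$

Summing over $\Delta\le x\le2\Delta$ gives $\Pr\{X_\omega\ge k+\Delta\}\ge e^{-h/32}/2$. Set one word aside. For large $L_0$, the probability that no other word reaches $k+\Delta$ is at most $1/256$. Since $\mathbb E[k+\Delta-X_\omega]^+\le2\Delta$ for the word set aside, independence gives $\mathbb E[k+\Delta-\max_\omega X_\omega]^+\le\Delta/128$.

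In (2), accept up to $c$ requests for a word with the largest demand, and all risky requests on the $h$ test legs that it avoids. This yields

$$z_{RIP}\ge4h(c-\Delta/128)+h(2c-2)\ge6hc-h\Delta/16.$$

Thus, $V/z_{RIP}\le1-\Delta/(96c)$, and $\Delta$ has order $\sqrt{Lc}$.

For the second part, let $2c$ requests arrive with fare $1$ and show-up probability $q=16^{-c}$. One sure request with fare $2c$ then arrives with probability $1/2$. All penalties equal $4^{-c}q^{-c-1}$. We have $\mathbb E[\mathrm{Bin}(2c,q)-c]^+\le\binom{2c}{c+1}q^{c+1}$, so accepting just the $2c$ early requests costs at most $1$. Hence $z_{RIP}\ge\frac12(2c-1)+\frac12(3c-1)$.

A policy that accepts fewer than $c$ early requests earns at most $2c$ in expectation. A policy that accepts at least $c$ of them pays an expected penalty of at least $4^c\ge2c$ whenever it also accepts the sure request. Therefore, $V\le2c$. □

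### 6.3 Computational Complexity

**Proposition 11** *There are absolute constants $c_0$ and $\gamma_3>0$ such that the following holds for each fixed $c\ge c_0$. Unless P = NP, no polynomial-time algorithm computes a number $z\in[V,(1+\gamma_3)V]$ for all instances with capacities $c$, $L\le4$ and $Q<8$.*

**Proof** It is NP-hard to estimate the independence number of a graph of maximum degree three within some fixed factor greater than one (Berman and Karpinski 1999). Take such a graph, with $n$ vertices and independence number $\alpha\ge n/4$.

Create a test leg for each vertex and a leg of capacity $c$ for each edge. Each vertex has a sure product that uses its test leg and its incident edge legs. This product has exactly $c$ requests, fare $3$ and penalty $\max\{\theta,5cn\}$.

Let $a_v$ be the number of sure acceptances at vertex $v$. Total revenue is at most $5cn$, so overloading an edge leg gives nonpositive profit. Otherwise, the vertices with $a_v>c/2$ form an independent set, and Lemma 9 bounds the profit by

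$$\sum_v\big(2c+[2a_v-c]^+\big)\le c(2n+\alpha).$$

Accepting the sure requests on a maximum independent set and the risky requests elsewhere earns at least $c(2n+\alpha)-2n$. Hence $z/c-2n$ lies in $[(1-8/c)\alpha,(1+12\gamma_3)\alpha]$. For large $c_0$ and small $\gamma_3$, this estimates $\alpha$ within the forbidden factor. □

## 7 Conclusions

We replaced a limit statement for a fixed overbooking instance by guarantees that hold for every instance of the model. For $\rho\ge2$, the two linear programs are uniformly tight exactly when capacity is large relative to $\ln(L\rho)$. The randomized integer program is tight for all penalties once $c$ is large relative to $LQ\ln^5c$. For bounded $Q$, our rate is optimal up to its logarithmic factor, and the dependence on $Q$ cannot be removed altogether. We have not determined the sharp logarithmic factor or the sharp joint dependence on $L$ and $Q$.

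## A Appendix: Proof of Proposition 2

Proposition 1 gives all the upper bounds on the gaps. Since $z_{RLP}\le z_{DLP}$, it suffices to prove the lower bounds for $z_{RLP}$.

We use two probabilistic facts. First, a binomial or Poisson variable with integer mean is at least its mean with probability at least $1/2$ (Jogdeo and Samuels 1968). Second, there is an absolute constant $\gamma_0>0$ such that, for $\lambda\ge1$ and $0\le x\le1/2$,

$$\Pr\{Z_{(1-x)\lambda}\ge\lambda+\sqrt\lambda\}\ge\gamma_0\exp\{-(\tfrac12+x)x^2\lambda-4x\sqrt\lambda\}.\tag{8}$$

To see this, let $\gamma_0=\inf_{\lambda\ge1}\Pr\{\sqrt\lambda\le Z_\lambda-\lambda\le2\sqrt\lambda\}$. This is positive by the central limit theorem and because the range always contains an integer. At each integer $k$ in that range, the likelihood ratio $e^{x\lambda}(1-x)^k$ is at least the exponential in (8).

*The instances.* Fix positive integers $g$ and $h\le c$, and let $\lambda=c/h$. Take $gh$ products. For each set of $h$ products, create a leg of capacity $c$ used by exactly those products. Each product uses $\binom{gh-1}{h-1}$ legs, and at most $gc$ passengers can board in total. Each product receives exactly $\nu^2$ requests, with fare $1/\nu$, show-up probability $1/\nu$ and penalty $\rho$. We let $\nu\to\infty$.

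Setting $y_r=\lambda/\nu$ gives each product a load with mean $\lambda$ and variance at most $\lambda^2/\nu$. Denying the excess over $\lambda$ shows that $\liminf z_{RLP}\ge gc$.

Since demand is deterministic, an optimal policy chooses fixed acceptance counts. Let $N_j$ and $B_j$ be the numbers who show up and board for product $j$, with boarding chosen optimally. The profit is

$$\mathbb E\Big\{\sum_jB_j-(\rho-1)\sum_j(N_j-B_j)\Big\}.\tag{9}$$

This is at most $2gc-\sum_j\mathbb EN_j$, so the optimal means sum to at most $2gc$. The quantity inside the expectation is Lipschitz in $(N_j)$. The binomial variables $N_j$ can be coupled to Poisson variables of the same means with total expected error at most $2gc/\nu$. Thus, $\limsup V\le W$, where $W$ is the supremum of (9) over independent Poisson variables $N_j$. Consequently, $\mathsf G(c,L,\rho)\ge1-W/(gc)$ whenever $\binom{gh-1}{h-1}\le L$.

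*Part 1.* For $g=h=1$, we have $W=\sup_{\mu\ge0}\{\mu-\rho\psi_c(\mu)\}$. The derivative $1-\rho\Pr\{Z_\mu\ge c\}$ is nonpositive for $\mu\ge c$. Hence $W=c\Psi(c,\rho)$.

*Part 2.* We have $1-\Psi(c,\rho)=\min_{0\le x\le1}\{x+\rho\psi_c((1-x)c)/c\}$. Suppose that $x\le\frac13\min\{1,\sqrt{(\ln\rho)/c}\}$. Then (8) and $4x\sqrt c\le2x^2c+2$ show that the second term is at least $\gamma_0e^{-2}\rho^{2/3}/\sqrt c$. Part 1 thus gives a lower bound of order $\min\{1,\sqrt{(\ln\rho)/c}\}$. This suffices if $L<4$.

If $L\ge4$, also take $g=2$ and $h=\min\{c,\lfloor\log_4L\rfloor\}$. Let $\beta$ be the $h$th largest $B_j$. The $h$ largest sum to at most $c$, so $\beta\le\lambda$ and

$$\sum_j[B_j-\lambda]^+\le c-h\beta\le2c-\sum_jB_j.$$

It follows that $\sum_j|B_j-\lambda|\le3(2c-\sum_jB_j)$. Therefore, (9) is at most $2c-\frac13\sum_j\mathbb E|N_j-\lambda|$.

We claim that $\mathbb E|Z_\mu-\lambda|\ge\sqrt\lambda/7$ for every $\mu$. For $\mu\le\lambda/2$, this follows from Jensen's inequality. Otherwise, the fourth central moment of $Z_\mu$ is $3\mu^2+\mu\le5\mu^2$, and Hölder's inequality gives $\mathbb E|Z_\mu-\lambda|\ge\frac12\mathbb E|Z_\mu-\mu|\ge\frac12\sqrt{\mu/5}$. Hence $\mathsf G\ge\sqrt{h/c}/21$. The two lower bounds together prove the second part.

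*Part 3.* Let $u=\ln(L\rho)$, $g=\lceil\ln\rho\rceil$ and $h=1+\lfloor\ln L/\ln(6g)\rfloor$. Then $\binom{gh-1}{h-1}\le(6g)^{h-1}\le L$, $u/h\to\infty$ and $u/h\le\ln\rho+\ln(6g)$. Fix $\eta\in(0,1/4)$ and let $x=(1-\eta)\sqrt{2u/c}$. The following statements hold sufficiently far along the limit.

Suppose that (9) is at least $(1-(1-2\eta)x)gc$. Let $k=\lceil\eta g\rceil h\le2\eta gh$. The $k$ largest values of $\mathbb EB_j$ sum to at most $k\lambda$. The $k$th largest must then be at least $(1-x)\lambda$, since otherwise $\sum_j\mathbb EB_j<gc-(gh-k)x\lambda$, which is below the supposed profit. By (8), each of these $k$ products independently has $N_j\ge\lambda+\sqrt\lambda$ with probability at least $\beta=e^{-(1-\eta)u/h}$.

We have $\Pr\{\mathrm{Bin}(k,h/k)\ge h\}\ge1/2$. Thinning this variable when $\beta<h/k$, and using $(\eta g)^h\ge L^{1-\eta}$, gives

$$\Pr\{\mathrm{Bin}(k,\beta)\ge h\}\ge\tfrac12\min\{1,k\beta/h\}^h\ge\tfrac12\rho^{\eta-1}.$$

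When $h$ products have $N_j\ge\lambda+\sqrt\lambda$, their common leg overflows by at least $\sqrt{ch}$. Hence (9) is at most $gc-\rho^\eta\sqrt{ch}/4$. This contradicts our supposition, because $xgc\le g\sqrt{2u/h}\sqrt{ch}=O(\ln^{3/2}\rho)\sqrt{ch}$. Thus, $\mathsf G\ge(1-2\eta)x$, and we let $\eta\to0$. □

## B Appendix: Proof of Lemma 5

Fix $i$ and $\ell$, and write $k=c_i$ and $g=g_i$.

If $\ell=0$, take $\phi(q)=q$ and $b=k$. The first property follows from Lemma 3. The second follows from (1), since $\varepsilon^2k/2\ge2g$.

Now let $\ell\ge1$ and $A'=A\cap R_{i\ell}$. If $|A'|\le k+1$, take $\phi=1$ and $b=k+1$. The first property is immediate. Since $(1-\varepsilon)(k+1)<k$, the probability in the second property is zero.

It remains to consider $|A'|\ge k+2$. Let $N=N(A')$. At least $[N-k]^+$ members of $A'$ are denied, so Lemma 3 gives

$$\mathbb E[N-k]^+\le\sum_{r\in A'}q_r\delta_r\le e^{-\ell g}\,\mathbb EN.$$

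Since $e^{-g}<1/(k+1)$, we obtain

$$\mathbb EN<k+1,\qquad\Pr\{N\ge k+1\}\le(k+1)e^{-\ell g}.\tag{10}$$

The last probability is at least $e^{-(Q-2)(k+1)}$. Hence $\ell g\le(Q-1)(k+1)<2Qk$, and (3) shows that $\ell<c$ in this case.

Let $\Lambda(s)=\sum_{r\in A'}\ln(1+q_r(e^s-1))$. We have $\Lambda'(0)<k+1<|A'|=\lim_{s\to\infty}\Lambda'(s)$, so there is $s>0$ with $\Lambda'(s)=k+1$. Choose

$$\phi(q)=\frac{\ln(1+q(e^s-1))}{s},\qquad b=\frac{\Lambda(s)}s=\sum_{r\in A'}\phi(q_r).$$

The function $\phi$ is increasing and concave, with $\phi(0)=0$ and $\phi(1)=1$. It is therefore a weight function, and the first property holds.

*The size of $b$.* The tilted probabilities $\tilde q_r=q_re^s/(1+q_r(e^s-1))$ sum to $k+1$ over $A'$. The inequality $\ln(1+x)\ge x/(1+x)$ gives

$$\Lambda(s)\ge(1-e^{-s})\sum_{r\in A'}\tilde q_r=(k+1)(1-e^{-s}).\tag{11}$$

If $s\le Q-1$, this implies $b\ge k/(1+s)\ge k/Q$. If $s>Q-1$, then $\phi(q_r)\ge1-(Q-2)/s\ge1/Q$ for every $r$, and again $b\ge k/Q$.

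*The overflow probability.* A sum of independent Bernoulli variables with integer mean has that mean as a mode (Darroch 1964). Under the tilted probabilities, Markov's inequality puts mass at least $1/2$ on $\{0,\dots,2k+1\}$. The tilted probability of $N=k+1$ is therefore at least $1/(4k+4)$. Undoing the tilt gives

$$\Pr\{N=k+1\}\ge\frac{e^{\Lambda(s)-s(k+1)}}{4k+4}.$$

Together with (10) and (3), this yields

$$\Lambda(s)-s(k+1)\le-\ell g+\ln\big(4(k+1)^2\big)\le-(\ell-\tfrac12)g.\tag{12}$$

By (11) and (12), $g/2\le(k+1)(s-1+e^{-s})\le ks^2$. Hence $s\ge\varepsilon/(10\sqrt2)$, and (11) gives $\Lambda(s)\ge\varepsilon k/20$. Thus, $\varepsilon\Lambda(s)/2\ge5g/2$. We also have $\varepsilon\Lambda(s)/2=\varepsilon bs/2\ge s$ by (3).

For a set $B$ as in the second property, Markov's inequality applied to $e^{sN(B)}$ now gives

$$\ln\Pr\{N(B)\ge k\}\le(1-\varepsilon)\Lambda(s)-sk\le-(\ell-\tfrac12)g+s-\varepsilon\Lambda(s)\le-(\ell+2)g.\qquad\square$$

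## C Appendix: Proof of Lemma 7

We first prove a version for bounded monotone functions of a random set. We then apply it to the binary digits of the prices.

**Lemma 12** *Let $0<\varepsilon\le1/3$. Let $\Xi$ be a subset of a finite set $\mathcal U$ that depends arbitrarily on $D$, and fix numbers $\eta_u\in(0,1]$ for $u\in\mathcal U$. For each request, let $h_r:2^{\mathcal U}\to[0,1]$ be a fixed function that is nonincreasing under inclusion and depends only on the intersection with a set $\mathcal U_r$. If $\sum_{u\in\mathcal U_r}\eta_u\le\varepsilon$ for all $r$, then*

$$\mathbb E\sum_rD_rh_r(\Xi)\le(1+3\varepsilon)\,\mathbb E\sum_rp_rh_r(\Xi)+\frac1\varepsilon\,\mathbb E\sum_{u\in\Xi}\ln\frac e{\eta_u}.$$

**Proof** Order $\mathcal U$ and examine its elements as follows. Find the first unexamined $u$ whose conditional probability of lying in $\Xi$, given the answers so far, is at least $\eta_u$. Ask whether $u\in\Xi$. Repeat until no such element remains. Let $T$ be the transcript, and let $\Xi_T\subseteq\Xi$ be the set of elements that received a positive answer.

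Monotonicity gives $h_r(\Xi)\le h_r(\Xi_T)$. Given $T$, the stopping rule and a union bound show that $\Xi$ and $\Xi_T$ agree on $\mathcal U_r$ with probability at least $1-\varepsilon$. Therefore,

$$\mathbb Eh_r(\Xi)\ge(1-\varepsilon)\,\mathbb Eh_r(\Xi_T).\tag{13}$$

A question about $u$ whose answer is positive with probability $\beta\ge\eta_u$ has entropy at most $\beta\ln(e/\beta)\le\beta\ln(e/\eta_u)$. By the chain rule, the entropy of the transcript satisfies

$$H(T)\le\mathbb E\sum_{u\in\Xi_T}\ln\frac e{\eta_u}\le\mathbb E\sum_{u\in\Xi}\ln\frac e{\eta_u}.\tag{14}$$

For each possible transcript $\omega$, let $P_\omega=\Pr\{T=\omega\}$ and

$$X_\omega=\varepsilon\sum_rD_rh_r(\Xi_\omega)-(e^\varepsilon-1)\sum_rp_rh_r(\Xi_\omega).$$

For fixed $\omega$, the first sum is a sum over periods of independent $[0,1]$ variables, so $\mathbb Ee^{X_\omega}\le1$. Jensen's inequality gives

$$\mathbb EX_T-H(T)=\mathbb E\ln\big(P_Te^{X_T}\big)\le\ln\sum_\omega P_\omega\,\mathbb Ee^{X_\omega}\le0.$$

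The result follows from (13), (14) and $(e^\varepsilon-1)/(\varepsilon(1-\varepsilon))\le1+3\varepsilon$. □

**Proof of Lemma 7** The demand has finitely many realizations, so we can choose an integer $\bar k$ such that $2^{\bar k}$ exceeds every fare and every possible price. For each integer $k\le\bar k$, define

$$G_r^k=\Big[f_r-\sum_{v\in\Gamma_r}2^k\lfloor2^{-k}\sigma_v\rfloor-M2^k\Big]^+.$$

Then $G_r^{\bar k}=0$, and $G_r^k\to G_r$ as $k\to-\infty$.

For $k<\bar k$, let $\Xi_k$ be the set of pairs $(v,l)$ with $k\le l<\bar k$ for which the binary digit of $\sigma_v$ with place value $2^l$ equals one. Passing from $k+1$ to $k$ raises the expression in brackets by $2^k(M-|\{v\in\Gamma_r:(v,k)\in\Xi_k\}|)\ge0$. Hence

$$G_r^k-G_r^{k+1}=\min\Big\{G_r^k,\ 2^k\big(M-|\{v\in\Gamma_r:(v,k)\in\Xi_k\}|\big)\Big\}.$$

Both terms in the minimum are nonincreasing functions of $\Xi_k$, and they involve only pairs with $v\in\Gamma_r$. The minimum lies in $[0,M2^k]$.

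Apply Lemma 12 with $h_r=(G_r^k-G_r^{k+1})/(M2^k)$ and $\eta_{(v,l)}=\varepsilon2^{k-l}/(2M)$. These thresholds sum to at most $\varepsilon$ over the pairs relevant to any request. Multiplying by $M2^k$ and summing over $k<\bar k$ gives

$$\mathbb E\sum_rD_rG_r\le(1+3\varepsilon)\,\mathbb E\sum_rp_rG_r+\frac M\varepsilon\,\mathbb E\sum_{k<\bar k}2^k\sum_{(v,l)\in\Xi_k}\Big[\ln\frac{2eM}\varepsilon+(l-k)\ln2\Big].$$

A digit $(v,l)$ equal to one contributes

$$\sum_{d\ge0}2^{l-d}\Big[\ln\frac{2eM}\varepsilon+d\ln2\Big]=2\cdot2^l\ln\frac{4eM}\varepsilon$$

to the double sum. The place values of these digits sum to $\sum_v\sigma_v$, which proves the lemma. □
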